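# Burn-in Bounds for the Extragradient Method on Strongly Monotone $(L_0,L_1)$-Lipschitz Root-finding Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For $\mu$-strongly monotone $(L_0,L_1)$-Lipschitz operators, iteration bounds for the extragradient method (EG) contain a burn-in that depends on $D=L_1\|x_0-x_*\|$. It is exponential in Choudhury and Loizou [2025] and $O(D^2)$ in Greenberg and Loizou [2026]. We ask how far step sizes can reduce it. Fix the accuracy and the ratio $L_0/\mu\ge2$, and let $D\to\infty$. We show that the step size $\nu/(L_0+L_1\|F(x_k)\|)$ of these works, with $0<\nu\le1/2$, needs $(1+o(1))D^2/(2\nu\ln D)$ iterations in the worst case. A correction to the update step, which uses $\mu$, lowers this to $O(D^2/\ln^2D)$. Our main result is a matching lower bound in dimension $O(D^2)$. It covers every deterministic, history-dependent rule that makes no extra operator evaluations and keeps the update step above a fixed fraction of the extrapolation step. For equal nonnegative step sizes chosen in any way, including line search and randomization, we prove the weaker bound $D^b$ for every $b<3/2$. Both lower bounds exceed the $O(D^{6/5})$ cost known for general first-order methods.

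## 1 Introduction

Unconstrained min-max problems and equilibrium problems in games both lead to the root-finding problem

$$\text{find } x_*\in\mathbb R^d \text{ with } F(x_*)=0,$$

for an operator $F:\mathbb R^d\to\mathbb R^d$. A standard solver is the extragradient method (EG) of Korpelevich [1976],

$$\hat x_k=x_k-\gamma_kF(x_k),\qquad x_{k+1}=x_k-\omega_kF(\hat x_k),$$

with extrapolation step size $\gamma_k$ and update step size $\omega_k$.

**Beyond Lipschitz operators.** Following Zhang et al. [2020] and Vankov et al. [2024], we let the local Lipschitz constant grow with the operator norm.

> **Assumption 1.1.** $F$ is ($1$-symmetric) $(L_0,L_1)$-Lipschitz with $L_0,L_1>0$: for all $x,y$,
> $$\|F(x)-F(y)\|\le\Big(L_0+L_1\max_{w\in[x,y]}\|F(w)\|\Big)\|x-y\|.$$

> **Assumption 1.2.** $F$ is $\mu$-strongly monotone with $\mu>0$: $\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2$ for all $x,y$.

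Throughout, $R$ is an upper bound on $\|x_0-x_*\|$, and we write $D=L_1R$ and $\kappa=L_0/\mu$.

**The burn-in.** Choudhury and Loizou [2025] proposed the norm-adaptive step size

$$\gamma_k=\omega_k=\frac{\nu}{L_0+L_1\|F(x_k)\|}.\tag{1}$$

By their Corollary 3.3, it reaches $\|x_k-x_*\|^2\le\varepsilon$ after $O(\kappa\ln(R^2/\varepsilon))$ iterations plus a term independent of $\varepsilon$. We call this term the *burn-in*. Their bound on it is exponential in $D$, and Greenberg and Loizou [2026, Corollary 3.5] reduced it to $O(D^2)$.

Other methods are much faster. Rudomanov et al. [2026] use long normalized steps and a moving anchor to reach $\|F(x)\|\le\delta$ with $O(1+L_0R/\delta+D^{6/5})$ evaluations. Restarting their method with $\delta=\mu R/2$ gives a burn-in of $O(D^{6/5})$. *We study how much of this gap EG can close through its step sizes.*

**Classes of step size rules.** Our main lower bound concerns the following class.

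> **Definition 1.3.** Let $\theta\in(0,1]$. A *$\theta$-rule* evaluates $F$ only at $x_0,\hat x_0,x_1,\hat x_1,\dots$. It chooses $\gamma_k\ge0$ after seeing $F(x_k)$, and it chooses $\omega_k\ge\theta\gamma_k$ after seeing $F(\hat x_k)$. Each choice is an arbitrary deterministic function of all points and values seen so far and of $d,\mu,L_0,L_1,R,\varepsilon$.

Neither step size is bounded above. The class contains (1), its variant with $\omega_k=\gamma_k/2$, and the explicit EG rules of Vankov et al. [2024]. It also contains the deterministic parameter-free rule of Chu et al. [2026], all prescribed schedules with $\gamma_k=\omega_k$, and adaptive forward methods ($\gamma_k=0$). It excludes randomized rules and line searches that discard trial points.

For a given rule, let $N(R,\varepsilon)$ be the supremum of the first index $k$ with $\|x_k-x_*\|^2\le\varepsilon$. The supremum is over all dimensions, all operators satisfying Assumptions 1.1 and 1.2, and all $x_0$ with $\|x_0-x_*\|\le R$.

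### 1.1 Main Contributions

In the following summary, $\mu,L_0,L_1,\varepsilon$ are fixed, $\kappa\ge2$, and $R\to\infty$.

- **Exact burn-in of the norm-adaptive step size.** For $0<\nu\le1/2$, rule (1) has $N(R,\varepsilon)=(1+o(1))D^2/(2\nu\ln D)$. Planar operators attain this value (Theorem 3.2).
- **A faster update step.** A logarithmic correction to $\omega_k$, which uses $\mu$ but not $R$, gives $O(D^2/\ln^2D)$ (Theorem 3.3).
- **A matching lower bound.** Every $\theta$-rule needs $\Omega(\theta^2D^2/\ln^2D)$ iterations to halve the distance to the root, on some operator in dimension $O(D^2)$ (Theorem 3.4).
- **Line search and randomization.** For each $b<3/2$ and each large $D$, one operator forces $D^b$ iterations on all sequences $\gamma_k=\omega_k\ge0$ simultaneously (Theorem 3.6).

**Table 1:** Burn-in for fixed $\kappa\ge2$.

| Method | Burn-in | Source |
|---|---|---|
| EG with (1) | $e^{O(D)}$ | Choudhury and Loizou [2025] |
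| EG with (1) | $O(D^2)$ | Greenberg and Loizou [2026] |
| EG with (1), $\nu\le1/2$ | $(1+o(1))D^2/(2\nu\ln D)$ | **Theorem 3.2** |
| EG with the best $\theta$-rule, $\theta$ fixed | $\Theta(D^2/\ln^2D)$ | **Corollary 3.5** |
| EG with any $\gamma_k=\omega_k\ge0$ | $\Omega(D^b)$ for all $b<3/2$ | **Theorem 3.6** |
| Long steps and anchoring | $O(D^{6/5})$ | Rudomanov et al. [2026] |

## 2 On Strongly Monotone $(L_0,L_1)$-Lipschitz Operators

This section gives the geometric property behind our upper bounds and the operators behind our lower bounds.

Replacing $F$ by $x\mapsto(L_1/L_0)F(x_*+x/L_1)$ multiplies distances by $L_1$ and step sizes by $L_0$. In this section and in the supplementary material we therefore use the *normalized setting*

$$L_0=L_1=1,\qquad x_*=0,\qquad R=D,\qquad \mu=1/\kappa .$$

### 2.1 A Logarithmic Margin

For $x\ne0$, define the margin $\mathfrak m(x)=\langle F(x),x\rangle/\|F(x)\|$. This is the step length along $-F(x)$ that brings $x$ closest to the root.

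> **Proposition 2.1.** Under Assumptions 1.1 and 1.2, for all $x\neq0$ and $\delta\in(0,1]$,
> $$\mathfrak m(x)\ge\frac{\ln(1+\delta\mu\|x\|)}{1+\delta}\qquad\text{and}\qquad \mathfrak m(x)\ge h(\|F(x)\|),\quad\text{where } h(t)=\tfrac14\ln\big(1+\tfrac{\mu t}{2}\big).$$

The proof tests monotonicity against a point near the root, where $F$ is small. This test appears in Rudomanov et al. [2026, Lemma 3.1] for points with a large operator norm. With strong monotonicity it gives a logarithmic margin at every point.

### 2.2 Examples of Hard Operators

We regard $\mathbb C^n$ as $\mathbb R^{2n}$. The proofs are in Appendix C.

**Example 1 (a planar spiral).** Let $\rho\ge16$ and $\beta=(e^\rho-1)/(4\sqrt\rho)$. For $z\in\mathbb C$ and $r=|z|$, set $F(0)=0$ and

$$F(z)=\Big(\frac12+\frac{u(r)}r+\mathrm i\,v(r)\Big)z .$$

For $r\le\rho$, take $u=(e^r-1)/2$ and $v=0$. For $r\ge\rho$, take

$$u=\beta\sqrt{4\rho+\rho^2(1-\rho^2/r^2)},\qquad v=\beta(1-\rho^2/r^2).$$

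This operator is $\frac12$-strongly monotone and $(1,1)$-Lipschitz. Far from the root it rotates at speed about $\beta$, which is exponentially large in $\rho$.

The remaining examples come from a general construction. Let $\tau(t)=\ln(1+t)/t$, with $\tau(0)=1$. This function is decreasing and satisfies $\tau(t)\le t^{-1/2}$. Let $N_H$ denote the normal cone of a set $H$.

> **Proposition 2.2.** Let $B$ be a matrix with $\langle By,y\rangle\ge\|y\|^2$ for all $y$, and let $H$ be a closed convex set containing $0$. For every $x$, exactly one $g$ satisfies
> $$y:=x-\tau(\|g\|)\,g\in H,\qquad g\in By+N_H(y).\tag{2}$$
> The operator $F_{B,H}(x):=g$ is $\frac12$-strongly monotone and $(1,1)$-Lipschitz, and its root is $0$.

We call $y$ the *base point* of $x$. Note that $\|x-y\|=\ln(1+\|g\|)$. By uniqueness, shrinking $H$ leaves the value at $x$ unchanged as long as $H$ still contains the base point. We write $F_B$ when $H$ is the whole space.

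**Example 2 (many rotations).** On $\mathbb C^n$, take $F_B$ with $B=\operatorname{diag}(1+\mathrm i\beta\lambda_j)$, where all $\lambda_j\ge1$ and $D\le\beta\le2D^2$. Put $\eta=(\ln D)/D$. If $D$ exceeds an absolute constant and $\|x\|\ge D/4$, then

$$y_j=\big(1+O(\eta\lambda_j)\big)x_j,\qquad F_B(x)_j=\mathrm i\beta\lambda_j\big(1+O(\eta\lambda_j)\big)x_j .\tag{3}$$

The error terms are complex, and their constants are absolute.

## 3 Convergence Analysis

We state the results in the original units. All proofs are in Appendix D. EG stops if it reaches the root exactly.

### 3.1 Exact Burn-in of the Norm-Adaptive Step Size

The quadratic bound credits each iteration that has a large operator norm with a decrease of order $1/L_1^2$ in squared distance. The margin increases this credit by a logarithmic factor.

> **Theorem 3.1.** Suppose Assumptions 1.1 and 1.2 hold, $0<\nu\le1/2$, and $0<\varepsilon\le R^2$. Then EG with (1) satisfies $\|x_K-x_*\|^2\le\varepsilon$ whenever
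> $$K\ge\frac{4\kappa}{\nu}\ln\frac{R^2}{\varepsilon}+\frac{C\,D^2}{\nu^2\ln(e+D/\kappa)},$$
> where $C$ is an absolute constant.

For fixed $\kappa\ge2$ this order is sharp, and the leading constant can be identified.

> **Theorem 3.2.** Fix $\mu,L_0,L_1,\varepsilon>0$ with $\kappa\ge2$, and fix $0<\nu\le1/2$. As $R\to\infty$, rule (1) satisfies
> $$N(R,\varepsilon)=(1+o(1))\,\frac{D^2}{2\nu\ln D}.$$
> The lower bound holds already for $d=2$.

The range of $\nu$ includes the values $0.21$, $0.363$ and $0.45$ that Choudhury and Loizou [2025] use for strongly monotone and monotone operators.

### 3.2 Convergence Guarantees for a Longer Update Step

The second inequality of Proposition 2.1 bounds the margin by an observable quantity. We can therefore lengthen the update by that amount:

$$\gamma_k=\frac{1}{2(L_0+L_1\|F(x_k)\|)},\qquad \omega_k=\gamma_k+\frac{1}{4L_1\|F(\hat x_k)\|}\ln\Big(1+\frac{\mu L_1\|F(\hat x_k)\|}{2L_0^2}\Big).\tag{4}$$

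> **Theorem 3.3.** Suppose Assumptions 1.1 and 1.2 hold and $0<\varepsilon\le R^2$. Then EG with (4) satisfies $\|x_K-x_*\|^2\le\varepsilon$ whenever
> $$K\ge8\kappa\ln\frac{R^2}{\varepsilon}+\frac{C\,D^2}{\ln^2(e+D/\kappa)},$$
> where $C$ is an absolute constant.

Rule (4) is a $\theta$-rule for every $\theta\in(0,1]$.

### 3.3 Lower Bounds for General Step Sizes

Our main theorem shows that access to the entire history cannot improve this order.

> **Theorem 3.4.** There are absolute constants $c,D_0>0$ with the following property. Let $\kappa\ge2$, $D\ge D_0$ and $\theta\in(0,1]$. For every $\theta$-rule, there are an operator on $\mathbb R^{3\lceil D^2\rceil}$ satisfying Assumptions 1.1 and 1.2 and a point $x_0$ with $\|x_0-x_*\|=R$ such that
> $$\|x_k-x_*\|\ge\frac R2\quad\text{and}\quad\|F(x_k)\|\ge\frac{L_0R}{4}\qquad\text{for all } k\le\frac{c\,\theta^2D^2}{\ln^2D}.$$

The proof runs the rule on Example 2. While the extrapolations have length $O((\ln D)/(\theta L_1))$, progress is slow. The first longer extrapolation lands at distance at least a large multiple of $(\ln D)/L_1$ from the convex hull of all earlier base points. We insert a half-space constraint in this gap. It changes no earlier answer, but it makes the new answer larger than a high power of $D$. The update then throws the iterate into a second block of coordinates, from which no nonnegative step sizes can return it in time.

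Theorems 3.3 and 3.4 together determine the optimum over the class.

> **Corollary 3.5.** Fix $\mu,L_0,L_1,\varepsilon>0$ with $\kappa\ge2$, and fix $\theta\in(0,1]$. As $R\to\infty$, the infimum of $N(R,\varepsilon)$ over all $\theta$-rules is $\Theta(D^2/\ln^2D)$.

Theorem 3.4 also bears on monotone operators. The residual guarantee of Choudhury and Loizou [2025, Theorem 3.6] takes effect only after order $D^2$ iterations. For fixed $\theta$, no $\theta$-rule shortens this delay by more than a factor $O(\ln^2D)$, even if the target residual is as large as $L_0R/5$.

A line search can reject the point at which the half-space is discovered. The next result covers this possibility, with a smaller exponent.

> **Theorem 3.6.** Let $b<3/2$ and $\kappa\ge2$, and let $D$ be sufficiently large in terms of $b$. There are an operator satisfying Assumptions 1.1 and 1.2, in dimension $O_b(\ln D)$, and a point $x_0$ with $\|x_0-x_*\|=R$ such that every sequence $\gamma_k=\omega_k\ge0$ gives $\|x_k-x_*\|\ge R/2$ for all $k\le D^b$.

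The exponent $3/2$ is the reciprocal of the rate exponent $2/3$ found by Wu et al. [2026] for equal step sizes on biaffine problems. Theorem 3.6 transfers that linear obstruction to operators with $L_0/\mu=2$.

## 4 Conclusion

For fixed $L_0/\mu\ge2$ and fixed $\theta$, the best $\theta$-rule improves the burn-in of the norm-adaptive step size by a factor $\Theta(\ln D)$. A polynomial gap to general first-order methods remains.

Our tight lower bound requires deterministic rules with no discarded evaluations and with $\omega_k/\gamma_k$ bounded below. For equal step sizes with line search or randomization, the optimal exponent lies in $[3/2,2]$, and we do not determine it. We also leave open the case of unrestricted ratios and the sharp logarithmic factor when $\kappa$ grows with $D$.

# Supplementary Material

Appendix A discusses related work, and Appendix B collects auxiliary lemmas. Appendices C and D prove the results of Sections 2 and 3. We use the normalized setting throughout.

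## A Further Related Work

**Oracle complexity.** For monotone $(L_0,L_1)$-Lipschitz operators, Tyurin et al. [2026] obtained an additive cost of $O(D^{4/3})$. Rudomanov et al. [2026] obtained $O(D^{6/5})$ and proved it optimal up to logarithms over all first-order methods. They define their hard operator through its inverse, as we do in Proposition 2.2. Their instance hides the location of the root. Ours has its root at the origin and restricts the motion of EG instead.

**Limits of step size selection.** Golowich et al. [2020] proved lower bounds for constant-step EG on Lipschitz problems, and Wu et al. [2026] showed that varying schedules are faster on biaffine problems. Ma and Chen [2026] build hard functions for gradient descent around the long steps of a given schedule. Resisting oracles and polynomial degree arguments, both used in Theorem 3.4, go back to Nemirovsky and Yudin [1983].

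**Analysis of EG.** Polyak-type EG [Yoon et al., 2026] also selects $\omega_k$ after seeing $F(\hat x_k)$. The decrease of the residual in Lemma B.2(iii) extends a property established for Lipschitz operators by Gorbunov et al. [2022].

## B Technical Lemmas

> **Lemma B.1** (Choudhury and Loizou [2025, proof of Proposition 3.1]). Under Assumption 1.1,
> $$\|F(x)-F(y)\|\le(1+\|F(y)\|)\big(e^{\|x-y\|}-1\big).$$

Together with Assumption 1.2, this gives $\mu\|x\|\le\|F(x)\|\le e^{\|x\|}-1$. In particular, $\mu\le1$.

> **Lemma B.2.** Suppose Assumptions 1.1 and 1.2 hold, $x\ne0$ and $0<\nu\le1/2$. Put $g=F(x)$, $G=\|g\|$, $\gamma=\nu/(1+G)$, $\hat x=x-\gamma g$, $\hat g=F(\hat x)$, $\hat G=\|\hat g\|$, $\Delta=\|\hat g-g\|$ and $x^+=x-\omega\hat g$.
>
> (i) $\Delta\le0.65\,G$ and $0.35\,G\le\hat G\le1.2\,G$.
>
> (ii) If $0\le(\omega-\gamma)\hat G\le\mathfrak m(\hat x)$, then $\|x\|^2-\|x^+\|^2\ge\omega\langle\hat g,\hat x\rangle+\frac12\gamma^2G^2$.
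>
> (iii) If $\omega=\gamma$, then $0\le\|x\|^2-\|x^+\|^2-2\gamma\langle\hat g,\hat x\rangle\le1$ and $\|F(x^+)\|^2\le G^2-\Delta^2/4$.

*Proof.* Lemma B.1 and convexity of the exponential give
$$\Delta\le(1+G)\big(e^{\nu G/(1+G)}-1\big)\le(e^\nu-1)G\le0.65\,G.$$
Monotonicity gives $\langle\hat g-g,g\rangle\le0$, so $\hat G^2\le G^2+\Delta^2$. Together with $\hat G\ge G-\Delta$, this proves (i).

Expanding the square yields
$$\|x\|^2-\|x^+\|^2=2\omega\langle\hat g,\hat x\rangle+\omega\gamma(G^2-\Delta^2)-\omega(\omega-\gamma)\hat G^2 .$$
We have $\Delta^2\le G^2/2$, $\gamma G\le1/2$ and $\langle\hat g,\hat x\rangle=\hat G\,\mathfrak m(\hat x)$. Hence (ii) and the first part of (iii) follow.

Finally, let $\omega=\gamma$ and $g^+=F(x^+)$. Monotonicity at $x,x^+$ gives $\langle g^+-g,\hat g\rangle\le0$, which is equivalent to
$$\|g^+\|^2\le G^2-\Delta^2+\|g^+-\hat g\|^2.$$
Since $\|x^+-\hat x\|=\gamma\Delta\le0.325$, Lemma B.1 gives
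$$\|g^+-\hat g\|\le(1+\hat G)\gamma\Delta\, e^{0.325}\le0.6\,e^{0.325}\Delta\le0.84\,\Delta.$$
As $0.84^2<3/4$, the proof is complete. ∎

> **Lemma B.3.** Let $D\ge r_0\ge r_1\ge\dots\ge0$, $c>0$ and $p\in\{1,2\}$. At most $8D^2/(c\ln^p(e+\mu D))$ indices $k$ satisfy $r_k^2-r_{k+1}^2\ge c\ln^p(e+\mu r_k)$.

*Proof.* Consider such indices with $2^{-j-1}D<r_k\le2^{-j}D$. Their decreases sum to at most $4^{-j}D^2$. Each of them satisfies $\ln(e+\mu D)\le(j+2)\ln(e+\mu r_k)$. Now sum over $j\ge0$, using $\sum_j4^{-j}(j+2)^2<8$. ∎

The next lemma will show that a trajectory of Example 2 does not return to its past.

> **Lemma B.4.** Let $n\ge3$ and $\lambda_j=1+(2j-1)/n$ for $1\le j\le n$. Let $b_m\ge0$ be finitely many numbers with sum $t$, and put $t'=\min\{t,1\}$. Then
> $$\operatorname{Re}\frac1n\sum_{j=1}^n\Big(1+\frac{\mathrm i}2\Big)\prod_m\frac1{1-\mathrm ib_m\lambda_j}\le1-\frac{t'}{10}+\frac tn .$$

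*Proof.* Let $\phi(u)=\cos u-\frac12\sin u$ and $f(T)=\frac1n\sum_j\phi(\lambda_jT)$. We first show that
$$f(T)\le1-\tfrac15\min\{T,1\}+\mathbf 1_{\{T>n\}}\qquad(T\ge0).\tag{5}$$

On $[0,1]$, the bounds $\cos u\le1-u^2/3$ and $\sin u\ge u-u^3/6$ give $\phi(u)\le1-u/2$. On $[1,9/2]$, we have $\phi(u)=\frac{\sqrt5}2\cos(u+\arctan\frac12)\le\frac12$. Since $\lambda_j\in[1,3]$, this proves (5) for $T\le3/2$.

For $3/2\le T\le n$, summing the geometric series $\sum_je^{\mathrm i\lambda_jT}$ gives
$$f(T)\le\frac{\sqrt5/2}{n\sin(T/n)}\le\frac{\sqrt5/2}{3\sin(1/2)}<\frac45.$$
For $T>n$, use $f\le\sqrt5/2$.

The lemma is trivial if $t=0$. Otherwise, let $T=\sum_mb_mE_m$, where the $E_m$ are independent exponential random variables of mean one. Since $\mathbb Ee^{\mathrm i\lambda bE_m}=(1-\mathrm ib\lambda)^{-1}$, the left side of the lemma equals $\mathbb Ef(T)$.

We have $\mathbb ET=t$ and $\mathbb ET^2\le2t^2$. Put $T'=(t'/t)T\le T$. Then
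$$\mathbb E\min\{T,1\}\ge\mathbb E\big(T'-T'^2/4\big)\ge t'/2.$$
Also, $\mathbb P(T>n)\le t/n$ by Markov's inequality. Taking expectations in (5) finishes the proof. ∎

## C The Margin and the Examples

### C.1 Proof of Proposition 2.1

Write $r=\|x\|$, $G=\|F(x)\|$ and $\mathfrak m=\mathfrak m(x)$. Strong monotonicity gives $G\mathfrak m\ge\mu r^2>0$.

Let $w=(1+\delta)\mathfrak m\,F(x)/G$. Then $\|x-w\|^2=r^2-(1-\delta^2)\mathfrak m^2\le r^2$. By monotonicity and Lemma B.1,
$$0\le\langle F(x)-F(w),x-w\rangle\le-\delta G\mathfrak m+\big(e^{(1+\delta)\mathfrak m}-1\big)r .$$
Substituting $G\mathfrak m\ge\mu r^2$ gives the first claim.

For the second, take $\delta=1$. Then
$$G^2\mathfrak m^2\le(e^{2\mathfrak m}-1)^2r^2\le(e^{2\mathfrak m}-1)^2\,G\mathfrak m/\mu.$$
Since $e^{2\mathfrak m}-1\le2\mathfrak me^{2\mathfrak m}$, we obtain $\mu G\le2e^{2\mathfrak m}(e^{2\mathfrak m}-1)\le2(e^{4\mathfrak m}-1)$. ∎

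### C.2 Details of Example 1

The operator is locally Lipschitz, and it is $C^1$ away from the origin and the circle $r=\rho$. A segment meets this exceptional set in finitely many points. It therefore suffices to check the Jacobian and integrate along segments.

In the polar frame, the Jacobian is
$$\frac12I+\begin{pmatrix}u'&-v\\ v+rv'&u/r\end{pmatrix}.$$
The second matrix has positive semidefinite symmetric part if $u,u'\ge0$ and $4uu'/r\ge(rv')^2$. This is clear for $r<\rho$. For $r>\rho$, both sides of the last inequality equal $4\beta^2\rho^4/r^4$. Thus $F$ is $\frac12$-strongly monotone.

For $r<\rho$, the Jacobian has norm at most $\frac12+\frac12e^r=1+u\le1+|F|$.

For $r>\rho$, we have $u\ge2\beta\sqrt\rho$ and
$$u'=\frac{\beta^2\rho^4}{r^3u}\le\frac{\beta\sqrt\rho}2,\qquad \frac ur\le\beta\sqrt{1+4/\rho},\qquad 0\le v\le v+rv'\le2\beta .$$
As $\rho\ge16$, every entry of the second matrix has modulus at most $\beta\sqrt\rho/2$. The Jacobian therefore has norm at most $\frac12+\beta\sqrt\rho\le1+u\le1+|F|$. ∎

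### C.3 Proof of Proposition 2.2

A continuous strongly monotone variational inequality on a nonempty closed convex set has a unique solution [Facchinei and Pang, 2003, Theorem 2.3.3]. Hence each $g$ determines a unique $Y(g)\in H$ with $g\in BY(g)+N_H(Y(g))$. We have $Y(0)=0$ and
$$\langle Y(g)-Y(g'),g-g'\rangle\ge\|Y(g)-Y(g')\|^2.$$
In particular, $Y$ is continuous.

Let $\Phi(g)=\tau(\|g\|)g$. Its Jacobian is symmetric, with eigenvalues $1/(1+\|g\|)$ and $\tau(\|g\|)$. Both lie in $[1/(1+\|g\|),1]$. Averaging along a segment gives $\Phi(g)-\Phi(g')=A(g-g')$, where $A$ is symmetric and
$$\frac{I}{1+\max\{\|g\|,\|g'\|\}}\preceq A\preceq I .$$

Condition (2) says that $x=\Psi(g)$, where $\Psi=Y+\Phi$. The bounds above imply
$$\langle\Psi(g)-\Psi(g'),g-g'\rangle\ge\frac{\|g-g'\|^2}{1+\max\{\|g\|,\|g'\|\}}\tag{6}$$
and
$$\langle\Psi(g)-\Psi(g'),g-g'\rangle\ge\|Y(g)-Y(g')\|^2+\|\Phi(g)-\Phi(g')\|^2\ge\tfrac12\|\Psi(g)-\Psi(g')\|^2.\tag{7}$$

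By (6), $\Psi$ is injective. For any $x$, we have $\langle\Psi(g)-x,g\rangle\ge\|g\|(\ln(1+\|g\|)-\|x\|)$, which is positive on a large sphere. Brouwer's theorem then shows that $\Psi$ is surjective.

For $F_{B,H}=\Psi^{-1}$, inequality (6) and Cauchy–Schwarz give Assumption 1.1, and (7) is $\frac12$-strong monotonicity. ∎

### C.4 Details of Example 2

Let $g=F_B(x)=By$, so that $\|g\|\ge\beta\|y\|$. If $\|x\|\ge D/4$, then $\|y\|\ge D/8$ or $\ln(1+\|g\|)=\|x-y\|\ge D/8$. For large $D$, both cases give $\|g\|\ge\beta D/8$. Hence $\tau=\tau(\|g\|)$ satisfies $\beta\tau\le24\eta$.

Write $B_j=1+\mathrm i\beta\lambda_j$. Then $y_j=x_j/(1+\tau B_j)$, where $|1+\tau B_j|\ge1$ and $\tau|B_j|\le48\eta\lambda_j$. This proves the first part of (3). The second follows from $g_j=B_jy_j$ and $1/\beta\le\eta$. ∎

## D Convergence Analysis

We use the notation of Lemma B.2, together with $r=\|x\|$ and $\hat r=\|\hat x\|$. A subscript $k$ indicates the iteration.

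### D.1 Proof of Theorems 3.1 and 3.3

Rule (4) has $\nu=1/2$ and $\omega=\gamma+h(\hat G)/\hat G$. By Proposition 2.1, Lemma B.2(ii) applies to both (1) and (4). In particular, $r_k$ is nonincreasing.

**Iterations with $G\le1$.** Here $\gamma\ge\nu/2$ and $\gamma\mu\le1/2$. The squared distance decreases by at least
$$\gamma\mu\hat r^2+\tfrac12\|x-\hat x\|^2\ge\gamma\mu\big(\hat r^2+\|x-\hat x\|^2\big)\ge\tfrac{\nu\mu}{4}r^2 .$$
Such an iteration thus multiplies $r^2$ by at most $1-\nu/(4\kappa)$. This accounts for the first term in each theorem.

**Iterations with $G>1$.** Here $\nu/2\le\gamma G\le1/2$ and $\gamma\hat G\ge\nu/6$. Since $r\le\hat r+1/2$ and $\mu\le1$, we have
$$\ln(e+\mu r)\le2+\ln(1+\mu\hat r/2).\tag{8}$$

For rule (1), apply Proposition 2.1 with $\delta=1$. The decrease is at least
$$\frac\nu{12}\ln(1+\mu\hat r)+\frac{\nu^2}8\ge\frac{\nu^2}{16}\ln(e+\mu r).$$

For rule (4), the decrease is at least $h(\hat G)\,\mathfrak m(\hat x)+1/32$. We claim that $h(\hat G)\,\mathfrak m(\hat x)\ge h(\hat r)^2$. If $\hat G\ge\hat r$, this follows from $\mathfrak m(\hat x)\ge h(\hat G)\ge h(\hat r)$. If $\hat G<\hat r$, concavity of $h$ and strong monotonicity give
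$$h(\hat G)\,\mathfrak m(\hat x)=\frac{h(\hat G)}{\hat G}\langle\hat g,\hat x\rangle\ge\frac{h(\hat r)}{\hat r}\,\mu\hat r^2\ge h(\hat r)^2 .$$
By (8), the decrease is therefore at least an absolute constant times $\ln^2(e+\mu r)$.

For each rule, Lemma B.3 bounds the number of iterations with $G>1$ by the second term of the corresponding theorem. ∎

### D.2 Proof of Theorem 3.2

**Upper bound.** Let $K$ be the first index with $r_K<D/\ln D$. For $k<K$, we have $G_k\ge\mu D/\ln D$ and $\hat r_k\ge D/\ln D-1$. Proposition 2.1 with $\delta=1/\ln D$ gives $\mathfrak m(\hat x_k)\ge(1-o(1))\ln D$, uniformly in $k$ and $F$.

Put $\delta_k=\Delta_k/G_k$, so that $\hat G_k\ge(1-\delta_k)G_k$. By Lemma B.2(iii),
$$r_k^2-r_{k+1}^2\ge(2\nu-o(1))(1-\delta_k)\ln D,\qquad G_{k+1}^2\le e^{-\delta_k^2/4}G_k^2 .$$

We may assume $K\ge D^{3/2}$. Since $G_0\le e^D$ and $G_{K-1}\ge1$, the second inequality gives $\sum_{k<K}\delta_k^2\le8D+1$. By Cauchy–Schwarz, $\sum_{k<K}\delta_k\le3\sqrt{DK}=o(K)$. Summing the first inequality now yields
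$$K\le(1+o(1))\frac{D^2}{2\nu\ln D}.$$
By Theorem 3.1 started at $x_K$, a further $O(D^2/\ln^2D)$ iterations suffice.

**Lower bound.** Use Example 1 with $\beta=D$, so that $\rho=(1+o(1))\ln D$, and start at $|x_0|=D$. Uniformly for $D/\ln D-1\le r\le D+1$,
$$v(r)=(1-o(1))D,\qquad r/2+u(r)\le(1+o(1))D\ln D .$$
While $r_k\ge D/\ln D$, we have $\gamma_k\le\nu/(r_kv(r_k))$ and $|\hat r_k-r_k|\le1/2$. Lemma B.2(iii) then gives
$$0\le r_k^2-r_{k+1}^2\le\frac{2\nu\,\hat r_k\big(\hat r_k/2+u(\hat r_k)\big)}{r_k\,v(r_k)}+1\le(2\nu+o(1))\ln D .$$
Reaching radius $D/\ln D$ therefore takes at least $(1-o(1))D^2/(2\nu\ln D)$ iterations. ∎

### D.3 Proof of Theorem 3.4

Our operators are $\frac12$-strongly monotone, so the residual bound follows from the distance bound. Set
$$n=\beta=\lceil D^2\rceil,\qquad\lambda_j=1+\frac{2j-1}n,\qquad\eta=\frac{\ln D}D,\qquad\bar a=\frac{C_1\eta}\theta,\qquad K=\Big\lfloor\frac{c_1^2}{\bar a^2}\Big\rfloor .$$
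We choose absolute constants in this order: $c_1\le1$ small, $C_1\ge1$ large, and $D_0$ large. The constants in $O(\cdot)$ are absolute and do not depend on these choices or on $\theta$.

We show that $\|x_k\|\ge D/2$ for all $k\le K$, which proves the theorem with $c=c_1^2/C_1^2$. We may assume $K\ge1$. Then
$$\eta\le\bar a\le c_1,\qquad\bar a\sqrt K\le c_1,\qquad 2K<D^2\le n .$$

On $\mathbb C^n\times\mathbb R^n$, let
$$B=\operatorname{diag}(1+\mathrm i\beta\lambda_j)\oplus\big(I+\beta(I-S)\big),$$
where $Se_j=e_{j+1}$ for $j<n$ and $Se_n=0$. Since $\|S\|\le1$, Proposition 2.2 applies to $B$. Let $x_0$ have every complex coordinate equal to $D/\sqrt n$, and let its second block be zero.

Run the rule on $F_B$. The second block stays zero, and we omit it in Steps 1 and 2. Products and quotients of vectors are coordinatewise, $\lambda=(\lambda_j)$, and error terms are uniform over coordinates.

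Put $a_k=\beta\gamma_k$ and $b_k=\beta\omega_k$. Let $k_*$ be the first index $k<K$ with $a_k>\bar a$, and let $k_*=K$ if there is none.

**Step 1: short extrapolations make little progress.** We show by induction that, for $k\le k_*$, every coordinate of $x_k$ has modulus at least $D/(2\sqrt n)$.

If this holds at $k$, then (3) gives
$$\hat x_k=\big(1-\mathrm ia_k\lambda+O(a_k\eta)\big)x_k .\tag{9}$$
The multiplier has modulus at least $1/2$, so (3) also applies at $\hat x_k$.

Put $s_k=\min\{b_k,1\}$, and note that $b_k/|1-\mathrm ib_k\lambda_j|\le s_k$. For $k<k_*$, we obtain
$$x_{k+1}=\big(1-\mathrm ib_k\lambda+O(b_k\bar a)\big)x_k=(1-\mathrm ib_k\lambda)\,e^{O(\bar as_k)}x_k .$$
Multiplying these identities gives, for $l\le k$,
$$\frac{x_l}{x_k}=\exp\Big(O\Big(\bar a\sum_{m=l}^{k-1}s_m\Big)\Big)\prod_{m=l}^{k-1}\frac1{1-\mathrm ib_m\lambda}.\tag{10}$$

Let $\Sigma=\sum_{m=l}^{k-1}s_m^2$. We have $\ln|1-\mathrm ib_m\lambda_j|\ge s_m^2/4$ and $\bar a\sum_ms_m\le\bar a\sqrt{K\Sigma}\le c_1\sqrt\Sigma$. For small $c_1$, it follows that
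$$|x_l/x_k|\le\exp\big(-\Sigma/4+O(c_1\sqrt\Sigma)\big)\le2 .\tag{11}$$
This bound at index $k$ uses the induction hypothesis only at earlier indices. Taking $l=0$ closes the induction.

If $k_*=K$, the operator $F_B$ proves the theorem. From now on, let $k=k_*<K$.

**Step 2: the long extrapolation is separated from the past.** Define the real linear functional
$$\Lambda(w)=\operatorname{Re}\frac1n\sum_{j=1}^n\Big(1+\frac{\mathrm i}2\Big)\frac{w_j}{(x_k)_j}.$$
By Step 1, $\|\Lambda\|\le3/D$. The $\lambda_j$ have mean $2$, so
$$\Lambda(x_k)=\Lambda(-\mathrm i\lambda x_k)=1.$$

Fix $l\le k$, and put $t=\sum_{m=l}^{k-1}b_m$ and $t'=\min\{t,1\}$. We claim that
$$x_l/x_k=1+O(t'),\qquad\Lambda(x_l)\le1-t'/20 .\tag{12}$$
The first part follows from (10) if $t\le1$, and from (11) otherwise. For the second part there are two cases.

- If $\Sigma\ge1$, then (11) gives $|x_l/x_k|\le e^{-1/5}$ for small $c_1$. Thus $\Lambda(x_l)\le\frac{\sqrt5}2e^{-1/5}<0.92$.
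- If $\Sigma<1$, then $s_m=b_m$ for $l\le m<k$, and $t\le\sqrt K\le D$. Hence $\bar at\le c_1t'$ and $t/n\le t'/D$. By (10) and Lemma B.4, $\Lambda(x_l)\le1-t'/10+t'/D+O(c_1t')$.

Both cases give (12) when $c_1$ is small and $D$ is large.

For $l<k$, equations (9) and (12) yield $\hat x_l/x_k=x_l/x_k-\mathrm ia_l\lambda+O(c_1t'+\eta)$. The condition on the rule gives $t\ge b_l\ge\theta a_l$. Since $a_l\le\bar a\le1$, we also have $t'\ge\theta a_l$. Consequently,
$$\Lambda(\hat x_l)\le1+a_l-\frac{t'}{40}+O(\eta)\le1+\Big(1-\frac\theta{40}\Big)\bar a+O(\eta).$$

The ratios $x_l/x_k$ and $\hat x_l/x_k$ considered so far are $O(1)$. By (3), passing to base points therefore changes $\Lambda$ by $O(\eta)$. Recall that $\theta\bar a=C_1\eta$. For large $C_1$, the base points of $x_0,\hat x_0,\dots,\hat x_{k-1},x_k$ all satisfy
$$\Lambda(y)\le\Lambda_0:=1+(1-\theta/50)\,\bar a .\tag{13}$$

In contrast, let $w$ be any vector with $|w/\hat x_k-1|\le\eta$ coordinatewise. By (9) and $a_k>\bar a$,
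$$\Lambda(w)=1+a_k+O\big(\eta(1+a_k)\big)\ge1+\bar a-O(\eta)\ge\Lambda_0+C_1\eta/100 .$$

Let $\xi'$ be the unit vector representing $\Lambda/\|\Lambda\|$, and let $\zeta=\Lambda_0/\|\Lambda\|>0$. Since $\|\Lambda\|\le3/D$, taking $C_1$ large gives
$$\langle\xi',w\rangle\ge\zeta+40\ln D\qquad\text{whenever }|w/\hat x_k-1|\le\eta .\tag{14}$$

**Step 3: inserting the half-space.** Set
$$\xi=(\xi',-e_1),\qquad H=\{y:\langle\xi,y\rangle\le\zeta\},\qquad F=F_{B,H}.$$
The set $H$ contains $0$. By (13), it also contains all earlier base points. Hence $F$ agrees with $F_B$ at $x_0,\hat x_0,\dots,x_k$. Because the rule is deterministic, its run on $F$ produces these same points and the same $\hat x_k$. We follow this run from now on.

Let $\hat g=F(\hat x_k)$, $\tau_0=\tau(\|\hat g\|)$, and let $y\in H$ be the base point of $\hat x_k$. Since $\|\xi\|=\sqrt2$, (14) gives
$$\ln(1+\|\hat g\|)=\|\hat x_k-y\|\ge28\ln D .$$
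Thus $\|\hat g\|\ge D^{24}$ and $\tau_0\le D^{-12}$.

By (2), $\hat g=By+p_0\xi$ for some $p_0\ge0$. Therefore
$$y=(I+\tau_0B)^{-1}\hat x_k-\tau_0p_0(I+\tau_0B)^{-1}\xi .$$
The first term has second block zero, and it satisfies the hypothesis of (14) because $\tau_0\|B\|\le\eta$. Moreover, $\|(I+\tau_0B)^{-1}\|\le1$. Hence
$$\zeta\ge\langle\xi,y\rangle\ge\zeta+40\ln D-2\tau_0p_0 ,$$
so $p_0\ge D^{12}$. Since $\omega_k\ge\theta\bar a/\beta\ge D^{-3}$, we conclude that
$$\omega_kp_0\ge D^9 .\tag{15}$$

**Step 4: the iterate cannot return.** List the remaining points as $q_0=\hat x_k$, $q_1=x_{k+1}$, $q_2=\hat x_{k+1}$, and so on up to $x_K$. All their indices are less than $2K<n$. Put $\tau_m=\tau(\|F(q_m)\|)$. By (2), there are numbers $p_m\ge0$ with
$$F(q_m)=B\big(q_m-\tau_mF(q_m)\big)+p_m\xi .$$

Identify $\mathbb R^n$ with power series in $z$ modulo $z^n$, so that $e_1=1$ and $S$ is multiplication by $z$. The second block of $B$ is then multiplication by $\chi(z)=1+\beta(1-z)$. This polynomial vanishes at $z_0=1+1/n$. If $q_m$ has second block $X_m$, then $F(q_m)$ has second block
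$$\frac{\chi X_m-p_m}{1+\tau_m\chi}.\tag{16}$$

Take the scalars $\tau_m,p_m$ and the step sizes from the actual run. Use them to carry out the EG recursion with (16) on rational functions, without truncation, starting from the zero second blocks of $x_k$ and $q_0$. Call the results $X_m(z)$. The denominators do not vanish at $0$, so the Taylor series of $X_m$ modulo $z^n$ is the second block of $q_m$.

Let $Q_m=\prod_{l<m}(1+\tau_l\chi)$. We claim that $P_m=Q_mX_m$ is a polynomial of degree at most $m$. This follows by induction: (16) equals $(\chi P_m-p_mQ_m)/Q_{m+1}$, and the next point is an earlier point minus a multiple of (16).

At $z_0$, we have $Q_m(z_0)=1$, and (16) takes the value $-p_m\le0$. Each $q_m$ with $m\ge1$ equals $q_1$ minus a nonnegative combination of answers. By (15),
$$P_m(z_0)=X_m(z_0)\ge X_1(z_0)=\omega_kp_0\ge D^9\qquad(m\ge1).\tag{17}$$

Finally, we show by induction that $\tau_m\le1/(3n^2)$ for all $m$ and that $\|q_m\|\ge2D^7$ for $m\ge1$. The bound on $\tau_0$ was proved in Step 3.

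Let $m\ge1$, and suppose that $\tau_l\le1/(3n^2)$ for all $l<m$. Since $\|\chi(S)\|\le3n$, we have $\|Q_m(S)\|\le(1+1/n)^m\le e$. Because $\deg P_m<n$, the coefficient vector of $P_m$ is $Q_m(S)$ applied to the second block of $q_m$. Using (17), $z_0^n\le e$ and Cauchy–Schwarz, we get
$$D^9\le P_m(z_0)\le e^2\sqrt n\,\|q_m\| .$$
For large $D$, this gives $\|q_m\|\ge2D^7$. Strong monotonicity then gives $\|F(q_m)\|\ge D^7$, so $\tau_m\le\tau(D^7)\le1/(3n^2)$. This closes the induction.

Thus $\|x_l\|\ge2D^7$ for $k<l\le K$. Step 1 covers $l\le k$. ∎

### D.4 Proof of Theorem 3.6

Fix $s$ with $\max\{1,b\}<s<3/2$. In this proof, constants may depend on $s$. Let
$$\psi(u)=\ln|1-\mathrm iu-u^2|=\frac12\ln\frac{1+u^6}{1+u^2}.$$
This function is nonpositive on $[0,1]$, nonnegative and increasing on $[1,\infty)$, and at most $Cu$ for all $u\ge0$.

For $0<s<m$, integration by parts gives $\int_0^\infty u^{-s-1}\ln(1+u^m)\,du=\pi/(s\sin(\pi s/m))$. Therefore
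$$\int_0^\infty\frac{\psi(u)}{u^{s+1}}\,du=\frac\pi{2s}\Big(\frac1{\sin(\pi s/6)}-\frac1{\sin(\pi s/2)}\Big)>0 .$$
The function $t\mapsto e^{-st}\psi(e^t)$ is integrable and has bounded variation on $\mathbb R$. Its Riemann sums thus converge to this integral uniformly over shifts of the grid. Hence there are $q>1$ and $c>0$ with
$$\sum_{j\in\mathbb Z}q^{-js}\psi(aq^j)\ge ca^s\qquad\text{for all }a>0.\tag{18}$$

Put $M=D/\ln^2D$. Use Example 2 with $\beta=D$ and with the frequencies $\lambda_j=q^j$ that lie in $[1,M]$. Choose $x_0$ with $|(x_0)_j|^2=D^2W_j$, where $W_j=\lambda_j^{-s}/Z$ and $Z=\sum_j\lambda_j^{-s}\ge1$.

Consider an iteration with $\|x_k\|\ge D/2$. Put $a=\beta\gamma_k$ and $u_j=a\lambda_j$. Since $\eta M\to0$, (3) gives $\|\hat x_k\|\ge D/4$ for large $D$. Applying (3) again shows that the iteration multiplies coordinate $j$ by
$$p_j=1-\mathrm iu_j-u_j^2+O\big(\eta\lambda_j(u_j+u_j^2)\big).$$
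Since $|1-\mathrm iu-u^2|\ge(1+u^2)/2$, it follows that
$$\ln|p_j|\ge\psi(u_j)-C\eta\lambda_j\min\{u_j,1\}.$$

We claim that $V:=\sum_j\lambda_j^{-s}\ln|p_j|\ge-CM^{-s}$. This is trivial for $a=0$.

- Suppose $a\ge1$. Every $\psi(u_j)$ is nonnegative, and the term $j=1$ contributes at least $q^{-s}\psi(q)>0$. The errors sum to $O(\eta)$. Hence $V\ge0$ for large $D$.
- Suppose $0<a<1$. The terms of (18) with $j<0$ are nonpositive. Those with $q^j>M$ sum to at most $CaM^{1-s}$. Since $1<s<2$, the errors sum to at most $C\eta a^{s-1}\le Ca^{s-1}/M$. With $t=aM$, we obtain
$$V\ge M^{-s}\big(ct^s-Ct-Ct^{s-1}\big).$$
The bracket is bounded below on $t>0$, because $s>1$.

This proves the claim. If $x_0,\dots,x_{k-1}$ all have norm at least $D/2$, Jensen's inequality now gives
$$\ln\frac{\|x_k\|^2}{D^2}\ge2\sum_jW_j\ln\Big|\frac{(x_k)_j}{(x_0)_j}\Big|\ge-CkM^{-s}.$$
By induction, $\|x_k\|\ge D/2$ for all $k\le c'M^s$, where $c'>0$ depends only on $s$. For large $D$, this range contains every $k\le D^b$. ∎
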